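\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Ncal}{\mathcal{N}}

\begin{document}

\title{Variable Selection at the Noise Level with Orthogonal Matching Pursuit and Correlated Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which variables Orthogonal Matching Pursuit (OMP) finds when the design is correlated Gaussian and the coefficient vector is approximately $k$-sparse. Joseph [\textit{J. Mach. Learn. Res.} \textbf{14} (2013) 1771--1800] bounded the average squared coefficient among the missed variables. This guarantees detection of an individual coefficient only at $\sqrt k$ times the noise level. We show that his bound holds for the maximum, with the same hypotheses, constants and error probability. We then replace his incoherence condition by a bound on the row sums of the precision matrix, weaken his $\ell_1$ condition on the small coefficients to a quadratic one, and reduce the sample size to order $k\log(ep/k)$. In this generality a pruning step removes the false discoveries. Finally, for $k=p^{o(1)}$ and $k\log p\ll n\ll k^2\log p$, we find the exact minimax threshold for selection with unknown covariance. It has two phases. The pruned OMP attains it in both, and the ordinary OMP attains it in the first.
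\end{abstract}

\section{Introduction}\label{sec:intro}

We observe $X\in\mathbb R^{n\times p}$, with $p\ge2$, and
\begin{equation}\label{model}
Y=X\beta+\epsilon .
\end{equation}
The rows of $X$ are i.i.d.\ $N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal. The noise $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$. None of $\beta$, $\Sigma$, $\sigma$ is known. Put
\[
\mu_n=\sqrt{(2\log p)/n}.
\]
The \textit{noise level} $\sigma\mu_n$ is the size of the largest spurious coefficient in an orthogonal design. In general $\beta$ has entries on both sides of this level. One would like a procedure that returns every variable a constant factor above it and none well below it, whatever lies in between.

Joseph \cite{joseph} studied this problem for the OMP. He assumed that there are $k$ large coefficients, that the others have small $\ell_1$ norm, and that the correlations in $\Sigma$ are $O(1/k)$. His main theorem says that, with $n$ of order $k\log p$, no small coefficient is selected and the missed large coefficients have mean square $O(\sigma^2\mu_n^2)$. This gives exact recovery if all $k$ large coefficients are well above the noise level. Without that assumption, his guarantee for an individual coefficient begins at order $\sqrt k\,\sigma\mu_n$.

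We improve this theorem in three stages. First, we replace the mean square by the maximum and change nothing else, which removes the factor $\sqrt k$ (Theorem \ref{thm:max}). Second, we prove selection at the noise level for designs with correlations of constant size, including designs that violate the irrepresentable condition (Theorem \ref{thm:general}). Third, we show that in the regime stated in the abstract no procedure can improve the leading constant that we obtain (Theorem \ref{thm:exact}).

The rest of this section describes the algorithm and earlier work. Section \ref{sec:results} states the results, and Sections \ref{sec:pfmax}--\ref{sec:pfexact} prove them. Tail bounds and a bound on the number of steps are in the appendices.

\subsection{The algorithm and a pruning step}\label{subsec:alg}

Let $J=\{1,\dots,p\}$. We use the stopping rule of \cite{fletcher,joseph}. Given a set $A\subseteq J$ of candidates and a threshold $\tau>0$, the \textit{run on $A$} is as follows.
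\begin{itemize}
\item Start with $i=0$, $d(0)=\emptyset$ and $R_0=Y$.
\item Put $u_i=R_i/\|R_i\|$, with $u_i=0$ if $R_i=0$. Stop if $|X_l\T u_i|\le\tau$ for all $l\in A$.
\item Otherwise form $d(i+1)$ by adding to $d(i)$ the smallest $l\in A$ that maximizes $|X_l\T u_i|$. Let $R_{i+1}$ be the least squares residual of $Y$ on $X_{d(i+1)}$, increase $i$, and repeat.
\end{itemize}
Write $\hat S(A)$, $R(A)$ and $u(A)$ for the final values of $d(i)$, $R_i$ and $u_i$. The OMP estimate is $\hat S=\hat S(J)$. Two facts are immediate. The first is
\begin{equation}\label{stop}
\|X_A\T u(A)\|_\infty\le\tau .
\end{equation}
The second is that the runs on $A$ and on $A-j$ agree until $j$ is selected. In particular,
\begin{equation}\label{same}
j\in A-\hat S(A)\quad\Longrightarrow\quad u(A-j)=u(A).
\end{equation}
A missed variable is therefore being compared with a residual that was computed without it. Our upper bounds all rest on this.

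For a second threshold $\tau'\ge\tau$, define the \textit{pruned} estimate
\begin{equation}\label{pruned}
\tilde S=\{j\in\hat S:\ |T_j|>\tau'\},\qquad\text{where}\quad T_j=X_j\T u(J-j).
\end{equation}
Computing it takes $|\hat S|$ further runs on the same data. By \eqref{stop} and \eqref{same},
\begin{equation}\label{Tsel}
|T_j|>\tau\quad\Longrightarrow\quad j\in\hat S .
\end{equation}

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $A-j$ means $A\setminus\{j\}$, and $x_+=\max\{x,0\}$. Sets used as subscripts select columns or entries. For a vector $\theta$ indexed by $A$, we write $\|\theta\|_\Sigma^2=\theta\T\Sigma_{AA}\theta$.

\subsection{Related work}\label{subsec:related}

For fixed designs, selection by the OMP was analyzed by Zhang \cite{zhang09} and by Cai and Wang \cite{caiwang}, under irrepresentable or incoherence conditions on $X$. A Gaussian matrix has coherence $O(1/k)$ only when $n$ is at least of order $k^2\log p$. For i.i.d.\ designs and exactly sparse vectors, Tropp and Gilbert \cite{tropp} showed that order $k\log p$ observations suffice. Fletcher and Rangan \cite{fletcher} sharpened the constant and allowed noise at high signal-to-noise ratio. Joseph \cite{joseph} treated correlated designs and approximate sparsity, and his paper is the closest to ours.

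Without an irrepresentable condition, there are bounds on the estimation error of greedy methods and on the size of the selected model \cite{zhang11,kozbur}. An $\ell_2$ error of order $\sqrt k\,\sigma\mu_n$, however, certifies only coefficients of that size. The support recovery results of Ing and Lai \cite{inglai}, who also use a trimming step, and of Somani et al.\ \cite{somani} assume a lower bound on all nonzero coefficients.

For other methods and exactly sparse $\beta$, the right order is known. Bellec and Zhang \cite[Theorem 5.1]{bellec} bound the $\ell_\infty$ error of the Lasso by $O(\sigma\mu_n)$ when the rows of $\Sigma^{-1}$ have bounded $\ell_1$ norm. This condition was used earlier by Javanmard and Montanari \cite{jm}, in a leave-one-out analysis of the Lasso. For i.i.d.\ designs there are multistage procedures based on sample splitting \cite{ndaoud,chen}. The lower bounds of Cai and Guo \cite{caiguo} and of \cite{jm} show, up to constants, that ignorance of $\Sigma$ has a cost. We do not know of an earlier determination of the exact selection constant in this setting, for any method.

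We borrow several ideas. The comparison with a run restricted to the large coefficients is from \cite{tropp,joseph}. Lemma \ref{lem:rotate} is the Gaussian decomposition of \cite[Lemma 4.2]{joseph}, with the conditioning taken on all other candidates. Testing $X_j$ against a residual computed without it, and the Lasso analog of \eqref{same}, occur in the distilled conditional randomization test \cite{dcrt}, where the law of the design is known. Our lower bound combines a confounding construction in the style of \cite{caiguo,jm} with a sparse mixture argument in the style of \cite{donohojin}.

\section{Results}\label{sec:results}

Fix $\nu\ge0$ and let
\begin{equation}\label{S}
S=\{j:\ |\beta_j|>\nu\sigma\mu_n\}.
\end{equation}
A selected index outside $S$ is a false discovery. When $\nu=0$, the set $S$ is the support of $\beta$.

\subsection{Recovery with incoherent designs}\label{subsec:incoherent}

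This subsection uses the assumptions and constants of \cite[Theorem 2.4]{joseph}. Let $1\le|S|=k\le\bar k$. Suppose that, for some $\omega_0\in[0,1)$ and $\bar\eta\ge0$,
\begin{equation}\label{josephcond}
\max_{j\ne l}|\Sigma_{jl}|\le\omega_0/(2\bar k),\qquad \|\beta_{S^c}\|_1\le\sigma\bar\eta\,\bar k\mu_n ,
\end{equation}
and that $h=\sqrt{k/n}+\mu_n<1$. Define
\begin{gather*}
s_{\min}=1-\omega_0/2,\quad s_{\max}=1+\omega_0/2,\quad \tilde\nu_1=\omega_0\bar\eta,\quad \nu_1=\nu+\tilde\nu_1,\quad \kappa=1+\bar k^{-1/2},\\
\lambda_{\min}=s_{\min}(1-h)^2,\quad \lambda_{\max}=s_{\max}(1+h)^2,\quad \lambda=(1+s_{\max}^2\tilde\nu_1^2+\nu_1\bar\eta)\kappa^2,\\
r_1=\frac{\max\{\lambda_{\max},\lambda\}}{\lambda_{\min}^3},\qquad
r_2=(1-\omega_0)\Big(\tilde\nu_1+\sqrt{\frac{1+\nu_1\bar\eta}{\lambda_{\min}}}\Big)+\sqrt{r_1}.
\end{gather*}
For $a>0$ let $\tau_0=\sqrt{2(1+a)\log p}$ and $\tau_1=(1+\nu_1\kappa)\tau_0/(1-\omega_0)$, and put
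\[
p_{err}=\frac4p+\frac{\sqrt{2/\pi}}{\tau_0}\Big(\frac{k+1}{p^a}+\frac{k}{p^{1+a}}\Big).
\]

\begin{thm}\label{thm:max}
Under these assumptions, let $\alpha,\delta>0$ and
\begin{equation}\label{nmax}
n\ \ge\ \tau_1^2\max\Big\{(1+\delta)r_1\bar k,\ \frac{\sigma^2r_2^2}{\alpha\,(1-(1+\delta)^{-1/2})^2}\Big\}.
\end{equation}
Run the OMP with threshold $\tau_1$. With probability at least $1-p_{err}$,
\[
\hat S\subseteq S\qquad\text{and}\qquad \beta_j^2\le\alpha\ \text{ for every } j\in S-\hat S .
\]
\end{thm}

The conclusion in \cite{joseph} is that the average of $\beta_j^2$ over $S-\hat S$ is at most $\alpha$. Taking $\delta=3$ and $\alpha=4\sigma^2r_2^2\tau_1^2/n$ in Theorem \ref{thm:max} gives the following.

\begin{cor}\label{cor:max}
Let $r=2r_2\tau_1/\sqrt{2\log p}$. If $n\ge4r_1\bar k\tau_1^2$, then with probability at least $1-p_{err}$,
\[
\{j:\ |\beta_j|>r\sigma\mu_n\}\subseteq\hat S\subseteq S .
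\]
\end{cor}

Corollary 2.5 of \cite{joseph} has $r\sigma\sqrt k\,\mu_n$ in place of $r\sigma\mu_n$, with the same $r$. It also requires the larger sample size $16r_2^2\bar k\tau_1^2$.

\subsection{More general results without incoherence}\label{subsec:general}

Let $\gamma_j$ be the coefficient vector, and $v_j$ the residual variance, in the population regression of variable $j$ on all the others. Let $\bar k$ be an integer with $1\le\bar k\le p$, let $0<a\le1$, and take any threshold with
\begin{equation}\label{tau}
\tau^2\ge2(1+a)\log(ep/\bar k).
\end{equation}
In place of \eqref{josephcond} we assume the following.
\begin{description}
\item[Condition 1.] The smallest eigenvalue of $\Sigma$ is at least $\phi>0$, and $\|\gamma_j\|_1\le\omega$ for all $j$.
\item[Condition 2.] There is a set $S_*$ with $|S_*|\le\bar k$ and $\|\beta_{S_*^c}\|_\Sigma^2\le\sigma^2\bar k\tau^2/n$.
\end{description}

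Under Condition 1 we have $\phi\le v_j\le1$. Row $j$ of $\Sigma^{-1}$ has $\ell_1$ norm $(1+\|\gamma_j\|_1)/v_j$, so the condition holds with constant $\phi$ and $\omega$ exactly when these norms are bounded. We do not require $\omega<1$, or any bound on the largest eigenvalue. Autoregressive and equicorrelated designs with any fixed correlation in $[0,1)$ are covered. Since \eqref{josephcond} permits singular $\Sigma$, this subsection does not subsume the previous one.

The bounds \eqref{josephcond} imply $\|\beta_{S^c}\|_\Sigma^2\le(\nu\bar\eta+\bar\eta^2/2)\sigma^2\bar k\mu_n^2$. For $\tau^2\ge2\log p$, this gives Condition 2 up to a constant factor in $\bar k$. On the other hand, when $\Sigma=I$, Condition 2 allows the small coefficients an $\ell_1$ norm larger than that in \eqref{josephcond} by a factor of order $\sqrt{p/\bar k}$.

Under Condition 1 the OMP alone can make false discoveries. For example, let variables 1, 2, 3 be independent with coefficient 1, and let a null variable have correlation $0.4$ with each. For large $n$ the null variable is selected first. This is the reason for the pruning step.

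We measure the strength of variable $j$ by $v_j\beta_j$, its covariance with the response given the other variables. Let
\[
L(x)=\{j:\ v_j|\beta_j|>\sigma x\}.
\]
This set contains every $j$ with $|\beta_j|>\sigma x/\phi$. For $z>0$, define
\begin{gather}
b=\omega\tau+\nu(1+2\mu_n)\sqrt{2\log p},\qquad \tau'=b+\sqrt{(\tau-b)_+^2+z^2},\label{tauprime}\\
t_0=\tau+\omega\tau+z,\qquad t_1=\tau'+\omega\tau+z,\qquad \vartheta=(\sqrt{\bar k}\,\tau+t_1)/\sqrt n .\nonumber
\end{gather}

\begin{thm}\label{thm:general}
There is a constant $C$, depending only on $a$ and $\phi$, with the following property. Assume \eqref{tau}, Conditions 1 and 2, and $C\vartheta\le1$. Then, with probability at least $1-C(\bar ke^{-z^2/2}+p^{-2})$,
\begin{enumerate}[(a)]
\item the OMP estimate satisfies $|\hat S|\le C\bar k$ and $L\big((1+C\vartheta)t_0/\sqrt n\big)\subseteq\hat S$;
\item the pruned estimate satisfies $L\big((1+C\vartheta)t_1/\sqrt n\big)\subseteq\tilde S\subseteq S$.
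\end{enumerate}
\end{thm}

Fix $a,\phi,\omega,\nu$, take equality in \eqref{tau}, and let $z^2=4\log p$. Then $n$ of order $\bar k\log(ep/\bar k)$ suffices, the error probability is $O(1/p)$, and every coefficient above a constant multiple of $\sigma\mu_n$ is selected. No gap between large and small coefficients is needed.

As a check on the constants, take $\Sigma=I$, $\nu=0$, equality in \eqref{tau}, and $z^2=2(1+a)\log\bar k$. Then
\[
t_1=\sqrt{1+a}\,\Big(\sqrt{2\log(ep)}+\sqrt{2\log\bar k}\Big).
\]
As $a\to0$ this is, to first order, the boundary for exact recovery in the Gaussian sequence model \cite{butucea}. We next show that the dependence on $\omega$ and $\nu$ is also exact.

\subsubsection{The exact selection threshold}\label{subsec:exact}

Fix $\omega,\nu\ge0$ and $\phi\in(0,1)$. Let $n,p\to\infty$ with
\begin{equation}\label{regime}
\log\bar k=o(\log p),\qquad \bar k\log p=o(n),\qquad n=o(\bar k^2\log p).
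\end{equation}
For instance, one may take $\log p\asymp n^{1/4}$ and $\bar k\asymp n^{1/2}$. The last two conditions force $\bar k\to\infty$. They describe the sample sizes at which estimation is consistent but $X$ itself is not incoherent.

Let $\mathcal C$ be the class of triples $(\beta,\Sigma,\sigma)$ that satisfy Condition 1 and have $\|\beta_{S_*^c}\|_\Sigma^2\le\sigma^2\bar k\mu_n^2$ for some $S_*$ with $|S_*|\le\bar k$. A \textit{selector} is any set-valued function $\bar S$ of $(X,Y)$. It may depend on $\omega,\nu,\phi,\bar k$. For $r>0$, let
\[
P_{err}(\bar S,r)=1-\inf_{\mathcal C}\PP\big(L(r\mu_n)\subseteq\bar S\subseteq S\big).
\]

\begin{thm}\label{thm:exact}
Assume \eqref{regime}, and let
\[
r^*=\max\{1+\omega,\ \nu+2\omega\}.
\]
\begin{enumerate}[(a)]
\item Let $r>r^*$. Choose $a\in(0,1]$ with $\sqrt{1+a}\,r^*<r$, and take $\tau^2=2(1+a)\log(ep)$ and $z^2=4\log\bar k$. Then $P_{err}(\tilde S,r)\to0$.
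\item If in addition $\nu+\omega<1$, so that $r^*=1+\omega$, then also $P_{err}(\hat S,r)\to0$.
\item If $r<r^*$, then $\liminf P_{err}(\bar S,r)\ge1/2$ for every sequence of selectors. This remains true on a subclass of $\mathcal C$ in which $\beta$ is $\bar k$-sparse and $\Sigma-I$ tends to zero in operator norm.
\end{enumerate}
\end{thm}

On the subclass in (c) we have $v_j\to1$, so there the constant is also exact when strength is measured by $|\beta_j|$. The two phases have a simple interpretation. Coefficients just below the noise level cannot be located, and together they can shift the apparent coefficient of a variable by $\pm\omega\sigma\mu_n$. In units of $\sigma\mu_n$, a variable outside $S$ can therefore appear as large as $\max\{1,\nu+\omega\}$. A true variable must exceed this after losing $\omega$. Part (b) says that, in the first phase, the algorithm of \cite{joseph} is minimax without pruning and without inflating the threshold by $1/(1-\omega)$.

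\section{Proof of results in Subsection \ref{subsec:incoherent}}\label{sec:pfmax}

The following lemma is used in all our upper bounds. In it, $\gamma_j$ and $v_j$ refer to the regression of variable $j$ on the variables in $A-j$.

\begin{lem}\label{lem:rotate}
Let $\Sigma_{AA}$ be invertible. Suppose $Y=X_A\theta+sW$, where $s>0$ and $W\sim N(0,I_n)$ is independent of $X_A$. For $j\in A$ put $s_j^2=s^2+v_j\theta_j^2$. There are $N(0,I_n)$ vectors $W_j$ and $Z_j$ such that $X_{A-j}$, $W_j$, $Z_j$ are independent and
\begin{align}
Y&=X_{A-j}(\theta_{A-j}+\theta_j\gamma_j)+s_jW_j,\label{reduced}\\
X_j-X_{A-j}\gamma_j&=\frac{v_j\theta_j}{s_j}W_j+\frac{\sqrt{v_j}\,s}{s_j}Z_j\label{id1}\\
&=\frac{v_j\theta_j}{s}W+\frac{\sqrt{v_j}\,s_j}{s}Z_j.\label{id2}
\end{align}
If a unit vector $u$ is a function of $(X_{A-j},Y)$, then $Z_j\T u$ is standard normal given $(X_{A-j},W_j)$.
\end{lem}

\begin{proof}
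Write $X_j=X_{A-j}\gamma_j+\sqrt{v_j}\,V$, where $V\sim N(0,I_n)$ is independent of $(X_{A-j},W)$. Set
\[
W_j=(sW+\sqrt{v_j}\,\theta_jV)/s_j,\qquad Z_j=(sV-\sqrt{v_j}\,\theta_jW)/s_j .
\]
This is a rotation of $(W,V)$, which gives the independence. The three identities follow by substitution. By \eqref{reduced}, $u$ is a function of $(X_{A-j},W_j)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $g=\Sigma_{SS}^{-1}\Sigma_{SS^c}\beta_{S^c}$ and $\Sigma_{S^c|S}=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$. Lemma 2.3 of \cite{joseph} states that \eqref{josephcond} implies
\[
\max_{l\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sl}\|_1\le\omega_0,\qquad \|g\|_\infty\le\sigma\tilde\nu_1\mu_n,\qquad \|\Sigma_{S^c|S}\beta_{S^c}\|_\infty\le\sigma\nu_1\mu_n .
\]
The rows of $\Sigma_{SS}-I$ have $\ell_1$ norm at most $\omega_0/2$. Hence the eigenvalues of $\Sigma_{SS}$ are at least $s_{\min}$, and the rows of $\Sigma_{SS}^{-1}$ have $\ell_1$ norm at most $1/s_{\min}$. Since $r_1\ge1$, \eqref{nmax} gives $\bar k\mu_n^2\le1$. Regressing on $X_S$, we get $Y=X_S\theta+sW$, with $W\sim N(0,I_n)$ independent of $X_S$, $\theta=\beta_S+g$, and
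\[
\sigma^2\le s^2=\sigma^2+\beta_{S^c}\T\Sigma_{S^c|S}\beta_{S^c}\le\sigma^2(1+\nu_1\bar\eta).
\]
The assumption $h<1$ gives $n\ge k+2$. So runs on subsets of $S$ have nonzero residuals almost surely.

\medskip\noindent\textit{No false discoveries.} This step is as in \cite{joseph}. For $l\notin S$, write $X_l=X_Sa_l+b_lW+V_l$. Here $a_l=\Sigma_{SS}^{-1}\Sigma_{Sl}$ and $b_l=(\Sigma_{S^c|S}\beta_{S^c})_l/s$. The vector $V_l$ is independent of $(X_S,W)$ and has i.i.d.\ centered normal entries of variance at most 1.

The run on $S$ has at most $k+1$ residual directions $u_i$, all functions of $(X_S,W)$. By Lemma \ref{lem:tails}, outside an event of probability $1/p+\sqrt{2/\pi}\,(k+1)/(\tau_0p^a)$, we have $\|W\|\le\sqrt n(1+\mu_n)$ and $|V_l\T u_i|\le\tau_0$ for all $l$ and $i$. Then
\[
|X_l\T u_i|\le\omega_0\|X_S\T u_i\|_\infty+(\nu_1\kappa+1)\tau_0=\omega_0\|X_S\T u_i\|_\infty+(1-\omega_0)\tau_1 .
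\]
The right side is less than $\|X_S\T u_i\|_\infty$ if that norm exceeds $\tau_1$, and is at most $\tau_1$ otherwise. By induction the runs on $J$ and on $S$ coincide, so $\hat S=\hat S(S)$.

\medskip\noindent\textit{The final residual is aligned with the noise.} Let $P$ be the projection onto the span of $X_S$, and apply Lemma \ref{lem:rotate} with $A=S$. Note that $\sqrt{n-k-1}\ge\sqrt n-\sqrt k$. By Lemma \ref{lem:tails}, each of
\[
X_S\T X_S\succeq n\lambda_{\min}I,\qquad \|PW\|\le h\sqrt n,\qquad \|(I-P)W\|\ge(1-h)\sqrt n
\]
fails with probability at most $1/p$. Also, $|Z_j\T u(S-j)|\le\tau_0$ for all $j\in S$, except with probability $\sqrt{2/\pi}\,k/(\tau_0p^{1+a})$. The exceptional probabilities add up to $p_{err}$. Assume from now on that none of these events occurs.

Put $x=(1+\delta)^{-1/2}$ and $y=\tau_1\sqrt{\bar k/(n\lambda_{\min})}$. From \eqref{nmax} and $r_1\ge\kappa^2/\lambda_{\min}^3$ we get
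\[
\kappa y\le x\lambda_{\min}\le x(1-h).
\]
We also have $\tau_0/\sqrt n\le y/\sqrt{\bar k}=(\kappa-1)y$.

Let $u=u(S)$. By \eqref{stop}, $\|Pu\|^2\le\|X_S\T u\|^2/(n\lambda_{\min})\le y^2$. The vector $(I-P)u$ is a positive multiple of $(I-P)W$, and its norm is at least $1-y$. Therefore
\[
W\T u\ge\sqrt n\,[(1-y)(1-h)-yh]=\sqrt n\,(1-h-y),
\]
and so
\begin{equation}\label{aligned}
W\T u-\tau_0\ge\sqrt n\,(1-h-\kappa y)\ge\sqrt n\,(1-h)(1-x).
\end{equation}

\medskip\noindent\textit{Each missed coefficient is small.} Let $j\in S-\hat S$. By \eqref{same}, $u=u(S-j)$. Take the inner product of \eqref{id2} with $u$ and use \eqref{stop} to get
\[
|\theta_j|\,W\T u\le s\,\frac{1+\|\gamma_j\|_1}{v_j}\,\tau_1+\frac{s_j}{\sqrt{v_j}}\,\tau_0 .
\]
Here $(1+\|\gamma_j\|_1)/v_j$ is the $\ell_1$ norm of a row of $\Sigma_{SS}^{-1}$, and $s_j/\sqrt{v_j}\le s/\sqrt{s_{\min}}+|\theta_j|$. With \eqref{aligned} this gives
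\[
|\theta_j|\le\frac{s\,(\tau_1/s_{\min}+\tau_0/\sqrt{s_{\min}})}{\sqrt n\,(1-h)(1-x)}
\le\frac{\sigma}{\sqrt n\,(1-x)}\Big(\sqrt{r_1}\,\tau_1+\sqrt{\frac{1+\nu_1\bar\eta}{\lambda_{\min}}}\;\tau_0\Big),
\]
where we used $s/(s_{\min}(1-h))\le\sigma\sqrt\lambda/\lambda_{\min}\le\sigma\sqrt{r_1}$. Finally, $|g_j|\le\sigma\tilde\nu_1\tau_0/\sqrt n$ and $\tau_0\le(1-\omega_0)\tau_1$. Hence
\[
|\beta_j|\le\frac{\sigma r_2\tau_1}{\sqrt n\,(1-x)}\le\sqrt\alpha ,
\]
by \eqref{nmax}.
\end{proof}

\section{Proof of results in Subsection \ref{subsec:general}}\label{sec:pfgeneral}

The run is no longer confined to a fixed set, so we need to control its length and its residuals. Bounds of this kind go back to \cite{zhang11}. The version below is proved in Appendix \ref{app:path}. For the run on $A$, put
\[
M_i=\max\{\tau,\ \|X_A\T u_i\|_\infty\}.
\]

\begin{lem}\label{lem:path}
There is a constant $C_0=C_0(a,\phi)$ with the following property. Assume \eqref{tau} and $\Sigma\succeq\phi I$. Let $Y=X_A\theta+sW$, where $s>0$ and $W\sim N(0,I_n)$ is independent of $X_A$. Let $K\ge\bar k$ be an integer with $n\ge C_0K\tau^2$. Suppose that $\|\theta-\theta^0\|_\Sigma^2\le s^2K\tau^2/n$ for some $\theta^0$ with at most $K$ nonzero entries. Then, with probability at least $1-C_0p^{-3}$,
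\begin{enumerate}[(i)]
\item $|\hat S(A)|\le C_0K$;
\item every residual of the run satisfies
\[
\|R_i\|\ge s(\sqrt n-C_0\sqrt K\tau),\qquad \|R_i-sW\|\le C_0\sqrt{K/n}\;M_i\|R_i\|;
\]
\item $\|R(A)-sW\|\le C_0\,s\sqrt K\tau$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The constants $C_1,C_2$ below depend only on $a$ and $\phi$. By taking $C$ large, we may assume that $\vartheta$ is below any positive constant of this kind. The function $x\log(ep/x)$ increases on $[1,p]$, so
\begin{equation}\label{logp}
\bar k\tau^2\ge2\log(ep),\qquad\text{and hence}\quad\mu_n\le\vartheta .
\end{equation}
Let $\beta^0$ equal $\beta$ on $S_*$ and zero elsewhere. Lemma \ref{lem:path}, with $A=J$, $K=\bar k$ and $\theta^0=\beta^0$, gives the bound on $|\hat S|$. Since $|\hat S|\le p$ always, it also gives
\begin{equation}\label{Esize}
\E|\hat S|\le2C_0\bar k .
\end{equation}

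Apply Lemma \ref{lem:rotate} with $A=J$, and write $\sigma_j^2=\sigma^2+v_j\beta_j^2$. With $u=u(J-j)$, \eqref{id1} gives
\begin{equation}\label{Tj}
T_j=B_j+\zeta_jZ_j\T u,\qquad B_j=\gamma_j\T X_{J-j}\T u+\frac{v_j\beta_j}{\sigma_j}W_j\T u,
\end{equation}
where $\zeta_j=\sqrt{v_j}\,\sigma/\sigma_j\in(0,1]$. The quantity $B_j$ is a function of $(X_{J-j},W_j)$. By \eqref{stop}, its first term is at most $\omega\tau$ in magnitude. By Lemma \ref{lem:tails}, each of the two inequalities
\begin{equation}\label{Wj}
\sqrt n\,(1-3\mu_n)\le\|W_j\|\le\sqrt n\,(1+2\mu_n)
\end{equation}
fails with probability at most $p^{-4}$.

\medskip\noindent\textit{No false discoveries after pruning.} A direct union bound over all $j\notin S$ would lose the sharp constant. Instead we compare the probability of surviving the pruning with the probability of being selected.

Let $j\notin S$. When the upper bound in \eqref{Wj} holds, $|B_j|\le b$. Given $(X_{J-j},W_j)$, either $u=0$ and $T_j=0$, or $T_j\sim N(B_j,\zeta_j^2)$. Lemma \ref{lem:ratio} and \eqref{Tsel} therefore give
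\[
\PP(|T_j|>\tau')\le p^{-4}+e^{-z^2/2}\,\PP(|T_j|>\tau)\le p^{-4}+e^{-z^2/2}\,\PP(j\in\hat S).
\]
Summing over $j\notin S$ and using \eqref{Esize},
\[
\PP(\tilde S\not\subseteq S)\le p^{-3}+2C_0\bar ke^{-z^2/2}.
\]

\medskip\noindent\textit{The run without $j$ is aligned with $W_j$.} We apply Lemma \ref{lem:path} to the model \eqref{reduced}. Its coefficient vector $\theta=\beta_{J-j}+\beta_j\gamma_j$ need not be sparse, so we approximate it by Maurey's sampling argument.

Let $m_0=\max\{1,\lceil\omega\sqrt{n/\phi}\,/\tau\rceil\}$. There is a vector $\gamma^0$, with at most $m_0$ nonzero entries, such that $\|\gamma_j-\gamma^0\|_\Sigma^2\le\omega^2/m_0$. Indeed, if $\gamma_j\ne0$, draw a signed coordinate vector of length $\|\gamma_j\|_1$ with mean $\gamma_j$. The average of $m_0$ independent draws satisfies the bound in expectation, because $\Sigma$ has unit diagonal.

Put $\theta^0=\beta^0_{J-j}+\beta_j^0\gamma^0$. The map $w\mapsto w_{J-j}+w_j\gamma_j$ represents conditional expectation given the variables in $J-j$, so it does not increase $\|\cdot\|_\Sigma$. Also $(\beta_j^0)^2\le\beta_j^2\le\sigma_j^2/\phi$. Hence
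\[
\|\theta-\theta^0\|_\Sigma^2\le\frac{2\sigma^2\bar k\tau^2}{n}+\frac{2\sigma_j^2\omega^2}{\phi m_0}\le\frac{\sigma_j^2K\tau^2}{n},\qquad\text{where } K=2(\bar k+m_0).
\]
Moreover $K\tau^2/n\le4\vartheta^2+2\vartheta/\sqrt\phi$. Lemma \ref{lem:path}(iii) now shows that $R=R(J-j)/\sigma_j$ satisfies $\|R-W_j\|^2\le C_1\vartheta n$, except with probability $C_0p^{-3}$. On this event and \eqref{Wj},
\[
2W_j\T R=\|R\|^2+\big(\|W_j\|^2-\|R-W_j\|^2\big)\ge2\|R\|\sqrt{\|W_j\|^2-\|R-W_j\|^2}.
\]
So, except with probability $(C_0+2)p^{-2}$,
\begin{equation}\label{alignedj}
W_j\T u(J-j)\ge(1-C_2\vartheta)\sqrt n\qquad\text{for all } j .
\end{equation}

\medskip\noindent\textit{Large coefficients are found.} By Conditions 1 and 2, at most $\bar k(1+1/\phi)$ indices have $|\beta_j|>\sigma\tau/\sqrt n$. For all of them $|Z_j\T u(J-j)|\le z$, except with probability $\bar k(1+1/\phi)e^{-z^2/2}$.

Let $t\in\{t_0,t_1\}$ and $x_0=(1+C\vartheta)t/\sqrt n$, so that $\tau/\sqrt n\le x_0\le2\vartheta$. Let $j\in L(x_0)$, and put $x=v_j|\beta_j|/\sigma>x_0$. Then
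\[
\frac{v_j|\beta_j|}{\sigma_j}=\frac{x}{\sqrt{1+x^2/v_j}}\ge\frac{x}{1+x/\sqrt\phi}>\frac{x_0}{1+2\vartheta/\sqrt\phi}.
\]
If $C\ge2C_2+2/\sqrt\phi$, then $(1-C_2\vartheta)(1+C\vartheta)\ge1+2\vartheta/\sqrt\phi$. Thus \eqref{Tj} and \eqref{alignedj} give
\[
|T_j|>t-\omega\tau-z .
\]
For $t=t_0$ the right side is $\tau$, so $j\in\hat S$ by \eqref{Tsel}. For $t=t_1$ it is $\tau'\ge\tau$, so $j\in\tilde S$.
\end{proof}

\section{Proof of the exact threshold}\label{sec:pfexact}

All bounds in parts (a) and (b) are uniform over $\mathcal C$.

\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
Every member of $\mathcal C$ satisfies Condition 2 with the stated $\tau$. By \eqref{regime}, we have $\vartheta\to0$, $z=o(\sqrt{\log p})$ and $\bar ke^{-z^2/2}=1/\bar k\to0$. Further,
\[
t_1\le\max\{\tau,b\}+\omega\tau+2z\le\big(\sqrt{1+a}\,r^*+o(1)\big)\sqrt{2\log p}.
\]
The claim follows from Theorem \ref{thm:general}(b).
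\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(b)]
Since $\tilde S\subseteq\hat S$, it suffices to show that $\PP(\hat S\not\subseteq S)\to0$. Fix $\delta>0$ with $\delta\le1-\nu-\omega$ and $(1-2\delta)\sqrt{1+a}>1$. For the run on $J$, let
\[
\Ncal=\{l:\ |X_l\T u_i|>(1-\delta)M_i\text{ for some } i\}.
\]
These are the variables that are selected or nearly selected, so $\hat S\subseteq\Ncal$. We first show that
\begin{equation}\label{EN}
\E|\Ncal|=O(\bar k^2).
\end{equation}

By Gershgorin's theorem $\Sigma^{-1}\succeq(1-\omega)I$. Let $W=\epsilon/\sigma$ and $q=\lceil2C_0^2\bar k/((1-\omega)\delta^2)\rceil$. Since $q\log p=o(n)$, the following hold except with probability $O(p^{-3})$: the conclusions of Lemma \ref{lem:path} with $K=\bar k$; the bound $\|W\|\le\sqrt n(1+2\mu_n)$; and, by Lemma \ref{lem:tails}(c),
\[
X_D\T X_D\preceq\frac{2n}{1-\omega}\,I\qquad\text{for all $D$ with } |D|=q .
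\]
The exceptional event contributes $O(p^{-2})$ to $\E|\Ncal|$. Work outside it.

The expected number of $l$ with $|X_l\T W|>\|W\|\sqrt{2\log p}$ is at most 1. For every other $l$, and $n$ large, Lemma \ref{lem:path}(ii) gives $\sigma|X_l\T W|\le(1-2\delta)\tau\|R_i\|$. Such an $l$ can enter $\Ncal$ through $u_i$ only if
\[
|X_l\T(R_i-\sigma W)|>\delta M_i\|R_i\|.
\]
If $q$ indices did so for the same $i$, we would have
\[
q\delta^2M_i^2\|R_i\|^2<\frac{2n}{1-\omega}\|R_i-\sigma W\|^2\le\frac{2C_0^2\bar k}{1-\omega}M_i^2\|R_i\|^2,
\]
contrary to the choice of $q$. There are at most $C_0\bar k+1$ residuals, so \eqref{EN} follows.

Now fix $j\notin S$, and let $u_i'$ and $M_i'$ refer to the run on $J-j$. Let $F_i$ be the event that $u_i'$ exists and $|X_j\T u_i'|\ge M_i'$. Let $F_i'$ be the event that $u_i'$ exists and $|X_j\T u_i'|>(1-\delta)M_i'$. If the run on $J$ selects $j$ at step $i+1$, then $F_i$ occurs. Also $F_i'\subseteq\{j\in\Ncal\}$: either $j\in\hat S$, or the two runs coincide and $M_i=M_i'$.

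Condition on $(X_{J-j},W_j)$, and suppose that the upper bound in \eqref{Wj} holds and that $u_i'$ exists and is nonzero. By \eqref{id1}, $X_j\T u_i'$ is normal with variance in $(0,1]$. For large $n$, its mean is at most
\[
\omega M_i'+\nu(1+2\mu_n)\sqrt{2\log p}\le(\omega+\nu)M_i'\le(1-\delta)M_i'
\]
in magnitude. Apply Lemma \ref{lem:ratio} with both $b$ and $\tau$ replaced by $(1-\delta)M_i'$, and $z$ replaced by $\delta M_i'$. It shows that the conditional probability of $F_i$ is at most $p^{-\delta^2}$ times that of $F_i'$. Summing over $i<C_0\bar k$ and $j\notin S$,
\[
\PP(\hat S\not\subseteq S)\le O(p^{-3})+O(\bar k)\,p^{-\delta^2}\,\E|\Ncal|=O(p^{-3}+\bar k^3p^{-\delta^2}).
\]
This tends to zero by \eqref{regime}.
\end{proof}

For the lower bound we need a moment estimate.

\begin{lem}\label{lem:moment}
Fix $\rho\in(0,1)$. Let $\ell$ be the density of $N(m,\zeta I_n)$ with respect to $N(0,I_n)$, where $\|m\|^2\le2\rho\log p$, $\zeta\in[1/2,1]$ and $n(1-\zeta)^2=o(\log p)$. There are $t\in(0,1]$ and $\varepsilon>0$, depending only on $\rho$, such that $\E\,\ell^{1+t}\le p^{t-\varepsilon}$ for large $p$. The expectation is under $N(0,I_n)$.
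\end{lem}

\begin{proof}
Put $x=1-\zeta$. A Gaussian integral gives
\[
\E\,\ell^{1+t}=\big[(1-x)^t(1+tx)\big]^{-n/2}\exp\Big\{\frac{t(1+t)\|m\|^2}{2(1+tx)}\Big\}\le e^{nx^2}p^{\,t(1+t)\rho}.
\]
Here we used $-\log(1-x)\le x+x^2$ and $\log(1+tx)\ge tx-t^2x^2/2$. Choose $t$ with $(1+t)\rho<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(c)]
Fix $\rho\in(0,1)$, to be taken close to 1, and let $x=\rho\mu_n$. If $\omega>0$, put $k_0=\bar k-1$ and $y=\rho\omega/k_0$. If $\omega=0$, put $k_0=y=0$. Let $\zeta=1-x^2-y^2$. By \eqref{regime},
\begin{equation}\label{xy}
k_0(x^2+y^2)\to0,\qquad n(x^2+y^2)=(2\rho^2+o(1))\log p,\qquad n(1-\zeta)^2=o(\log p).
\end{equation}

\medskip\noindent\textit{A family of models.} Choose an index $j$, a real number $c$, a sign $\pm$, and a set $D\subseteq J-j$ of size $k_0$. From independent $N(0,I_n)$ vectors $W,V_1,\dots,V_p$, define
\[
X_l=V_l\ \ (l\notin D),\qquad X_l=xW\mp yX_j+\sqrt\zeta\,V_l\ \ (l\in D),\qquad Y=c\mu_nX_j+W .
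\]
The rows are i.i.d.\ Gaussian, and every column of $X$ has unit variance. We have
\[
\E(W\mid X)=\frac{x}{\zeta+k_0x^2}\sum_{l\in D}(X_l\pm yX_j).
\]
So \eqref{model} holds with $\beta$ supported on $D\cup\{j\}$, and
\[
\sigma^2=\frac{\zeta}{\zeta+k_0x^2}\to1,\qquad \beta_j=(c\pm g_n)\mu_n,\qquad\text{where } g_n=\frac{\rho^2\omega}{\zeta+k_0x^2}\to\rho^2\omega .
\]
The operator norm of $\Sigma-I$ is at most $\sqrt{k_0}\,y+k_0(x^2+y^2)$, which tends to zero. In particular $v_j\to1$. Computing the other regressions in the same way gives
\[
\|\gamma_j\|_1=\frac{k_0y}{\zeta+k_0(x^2+y^2)}\le\omega,\qquad \|\gamma_l\|_1\le y+\frac{k_0x^2}{\zeta}\to0\quad(l\in D),
\]
and $\gamma_l=0$ for all other $l$. Hence all these models belong to $\mathcal C$ for large $n$.

\medskip\noindent\textit{The set $D$ cannot be detected.} Fix $k_0$ disjoint blocks in $J-j$, each of size $q=\lfloor(p-1)/\bar k\rfloor=p^{1-o(1)}$. Form $D$ by choosing one index from each block, uniformly and independently. Let $Q_{j,c}^\pm$ be the resulting mixture law of $(X,Y)$, and let $Q_{j,c}$ be the law obtained with $D=\emptyset$. We claim that, uniformly in $j$ and $c$,
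\begin{equation}\label{TV}
d_{TV}(Q_{j,c}^\pm,Q_{j,c})\to0 .
\end{equation}

The pair $(X_j,Y)$ has the same law under both measures, and it determines $m=xW\mp yX_j$. By \eqref{xy}, $\|m\|^2\le2\rho\log p$ with probability tending to one. Condition on such a value of $(X_j,Y)$. The blocks are then independent under both measures. The likelihood ratio of one block is the average $\bar\ell$ of $q$ independent copies of the ratio $\ell$ in Lemma \ref{lem:moment}.

The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_i\xi_i|^{1+t}\le2\sum_i\E|\xi_i|^{1+t}$ for independent centered $\xi_i$ and $t\in[0,1]$. It gives
\[
\E|\bar\ell-1|^{1+t}\le2q^{-t}\big(1+\E\,\ell^{1+t}\big)\le p^{-\varepsilon+o(1)}.
\]
The conditional total variation distance is therefore at most $k_0\,p^{-\varepsilon/(1+t)+o(1)}$, which tends to zero. This proves \eqref{TV}.

\medskip\noindent\textit{The case $r<\nu+2\omega$.} Choose $\rho$ with $\nu+2\rho^2\omega>r$. Take $j=1$ and $c=g_n+\nu\sigma$. In every component of $Q_{1,c}^-$ we have $\beta_1=\nu\sigma\mu_n$, so $1\notin S$. In every component of $Q_{1,c}^+$ we have $1\in L(r\mu_n)$ for large $n$. By \eqref{TV},
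\[
2P_{err}(\bar S,r)\ge Q_{1,c}^-(1\in\bar S)+Q_{1,c}^+(1\notin\bar S)\ge1-o(1).
\]

\medskip\noindent\textit{The case $r<1+\omega$.} Choose $\rho$ with $\rho+\rho^2\omega>r$, and take $c=\rho$. Let $G_j$ be the event that $j\in\bar S$ and $|\bar S|\le\bar k$. In every component of $Q_{j,c}^+$ we have $|S|\le\bar k$ and, for large $n$, $j\in L(r\mu_n)$. So \eqref{TV} gives, uniformly in $j$,
\begin{equation}\label{Gj}
Q_{j,c}(G_j)\ge1-P_{err}(\bar S,r)-o(1).
\end{equation}

Let $Q_0$ be the law under which $X$ has i.i.d.\ standard normal entries and $Y\sim N(0,(1+x^2)I_n)$ is independent of $X$. Since $\sum_jQ_0(G_j)\le\bar k$, some $j$ has $Q_0(G_j)\le\bar k/p$. The law $Q_{j,c}$ differs from $Q_0$ only in that, given $Y$, the column $X_j$ is normal with mean $m=xY/(1+x^2)$ and covariance $I_n/(1+x^2)$. Again $\|m\|^2\le2\rho\log p$ with probability tending to one. H\"older's inequality and Lemma \ref{lem:moment} give
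\[
Q_{j,c}(G_j)\le o(1)+\big(p^{t-\varepsilon}(\bar k/p)^t\big)^{1/(1+t)}\to0 .
\]
By \eqref{Gj}, $P_{err}(\bar S,r)\to1$ in this case.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The factor $\sqrt k$ in the detection guarantee of \cite{joseph} is not a limitation of the OMP. With a pruning step, selection at the noise level also holds without any irrepresentable condition. In the regime \eqref{regime}, the constant $\max\{1+\omega,\nu+2\omega\}$ is optimal among all procedures that know neither $\Sigma$ nor $\sigma$.

Some limitations remain. The constant $C$ in Theorem \ref{thm:general} is large, and we have not tried to optimize it. The pruning threshold requires an upper bound on $\omega$, much as the threshold in \cite{joseph} requires one on $\omega_0$. Theorem \ref{thm:general} covers $\bar k$ polynomial in $p$, but we have no matching constant in that range when $\omega>0$. Finally, Lemma \ref{lem:rotate} uses normality in an essential way, and we make no claim for other row distributions.

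\appendix

\section{Tail bounds}\label{app:tails}

The first lemma is standard. Parts (b) and (c) follow from Gaussian concentration; see \cite{davidson}.

\begin{lem}\label{lem:tails}
Let $x>0$.
\begin{enumerate}[(a)]
\item If $G\sim N(0,1)$, then $\PP(|G|>x)\le\min\{1,\sqrt{2/\pi}/x\}\,e^{-x^2/2}$.
\item If $W\sim N(0,I_d)$, then each of the events $\|W\|>\sqrt d+x$ and $\|W\|<\sqrt{d-1}-x$ has probability at most $e^{-x^2/2}$.
\item Consider an $n\times d$ standard Gaussian matrix with $d\le n$. Its largest singular value exceeds $\sqrt n+\sqrt d+x$ with probability at most $e^{-x^2/2}$. Its smallest is below $\sqrt n-\sqrt d-x$ with probability at most $e^{-x^2/2}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:ratio}
Let $T\sim N(B,\zeta^2)$, with $|B|\le b$ and $0<\zeta\le1$. For $\tau,z>0$, let $\tau'=b+\sqrt{(\tau-b)_+^2+z^2}$. Then
\[
\PP(|T|\ge\tau')\le e^{-z^2/2}\,\PP(|T|>\tau).
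\]
\end{lem}

\begin{proof}
By symmetry it suffices to compare the upper tails. Let $\bar\Phi$ be the standard normal tail function. The function
\[
e^{x^2/2}\bar\Phi(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xy-y^2/2}\,dy
\]
is decreasing. Put $x=(\tau-B)_+/\zeta$ and $x'=(\tau'-B)/\zeta$. With $c=b-B\ge0$ and $t=(\tau-b)_+$, we have $\zeta x\le t+c$ and $\zeta x'=\sqrt{t^2+z^2}+c$. Hence $x'^2-x^2\ge z^2$, and
\[
\PP(T\ge\tau')=\bar\Phi(x')\le e^{-z^2/2}\bar\Phi(x)\le e^{-z^2/2}\,\PP(T>\tau).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

Rescale so that $s=1$. Let $B$ be the support of $\theta^0$. Put $\xi=X_A(\theta-\theta^0)$ and $w=W+\xi$, so that $Y=X_A\theta^0+w$. Set
\[
\varepsilon=a/12,\qquad \Delta=\sqrt K\,\tau,\qquad m=\Lambda K,\qquad N^2=(1-4\varepsilon)m\tau^2 .
\]
Here $\Lambda\ge2$ is an integer, depending only on $a$ and $\phi$, such that
\begin{equation}\label{Lambda}
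\sqrt{\frac{\Lambda(1+1/\log\Lambda)}{1+a}}+4\le\sqrt{(1-4\varepsilon)\Lambda},\qquad \Lambda>\frac{386}{\varepsilon^2\phi}.
\end{equation}
Such an integer exists because $1/(1+a)\le1-6\varepsilon$. We assume throughout that $n/\Delta^2$ exceeds a large constant depending on $a$ and $\phi$. By \eqref{logp}, $e^{-2\Delta^2}\le p^{-4}$.

\medskip\noindent\textit{A good event.} Let $\mathcal T$ be the family of sets $B\cup D$ with $D\subseteq A$ and $|D|\le m$. Let $P_T$ be the projection onto the span of $X_T$. We claim that, except with probability $O(p^{-3})$, for all $T\in\mathcal T$ and $l\in A$,
\begin{equation}\label{good}
\begin{gathered}
\big|\|W\|-\sqrt n\big|\le3\Delta,\qquad \|\xi\|\le2\Delta,\qquad \|X_l\|^2\le(1+\varepsilon)n,\\
\|P_Tw\|\le N,\qquad X_T\T X_T\succeq(n\phi/2)I .
\end{gathered}
\end{equation}
The first line follows from Lemma \ref{lem:tails}(b), since $\xi$ has i.i.d.\ centered normal entries of variance at most $\Delta^2/n$.

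For the second line, put $\ell_0=\tau^2/(2(1+a))\ge1$, and suppose first that $m\le p$. Then $|T|\le2m$ and $\log|\mathcal T|\le m\log(ep/m)\le m(\ell_0-\log\Lambda)$. Condition on $X_A$ and take a union bound. Except with probability $e^{-2\Delta^2}$,
\[
\max_{T\in\mathcal T}\|P_TW\|\le\sqrt{2m}+\sqrt{2m(\ell_0-\log\Lambda)}+2\Delta\le\sqrt{2m\ell_0(1+1/\log\Lambda)}+2\Delta\le N-2\Delta .
\]
The second inequality is Cauchy--Schwarz, and the third is \eqref{Lambda}. Hence $\|P_Tw\|\le N$. The same union bound in Lemma \ref{lem:tails}(c) shows that every $X_T\Sigma_{TT}^{-1/2}$ has smallest singular value at least $\sqrt n-N\ge\sqrt{n/2}$.

If $m>p$, apply the two tail bounds to the single set $A$, which contains every $T$, and use $\sqrt{|A|}\le\sqrt{2m\ell_0}$. This proves the claim. The rest of the proof is deterministic.

\medskip\noindent\textit{One step.} Let $i\le m$ be an index reached by the run. Put
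\[
H_i=R_i-w,\qquad E_i=\|R_i\|^2-\|w\|^2,\qquad U_i=B-d(i),\qquad c_i=\|X_A\T R_i\|_\infty .
\]
The vector $H_i$ is a combination of the columns in $B\cup d(i)$, with coefficient $\theta_l^0$ on each $l\in U_i$. So \eqref{good} gives $|w\T H_i|\le N\|H_i\|$, and
\begin{gather}
E_i\ge\|H_i\|^2-2N\|H_i\|\ge-N^2,\qquad \|H_i\|^2\ge(n\phi/2)\|\theta^0_{U_i}\|^2,\label{B1}\\
\|R_i\|\ge\|w\|-N\ge\sqrt n-5\Delta-N\ge\sqrt{(1-\varepsilon)n}.\label{B2}
\end{gather}
Since $R_i$ is orthogonal to the columns in $d(i)$,
\begin{equation}\label{B3}
\tfrac12\big(E_i+\|H_i\|^2\big)=R_i\T H_i\le c_i\|\theta^0_{U_i}\|_1 .
\end{equation}
If step $i+1$ is taken, then $c_i>\tau\|R_i\|$. That step reduces the squared residual at least as much as projecting $R_i$ off the new column does. Therefore
\begin{equation}\label{B4}
E_i-E_{i+1}\ge\frac{c_i^2}{(1+\varepsilon)n}\ge(1-2\varepsilon)\tau^2 .
\end{equation}

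\medskip\noindent\textit{Counting steps.} Suppose that the run takes at least $m$ steps. For $0\le i<m$, call step $i+1$ \textit{early} if $E_{i+1}\ge\varepsilon N^2$. By \eqref{B1} and \eqref{B4}, the number of steps that are not early is at most
\begin{equation}\label{late}
1+\frac{(1+\varepsilon)N^2}{(1-2\varepsilon)\tau^2}\le1+(1-\varepsilon)m .
\end{equation}

To count the early steps, list the nonzero values $|\theta_l^0|$ as $b_1\le b_2\le\cdots$. Let $\psi$ be the function on $(0,\infty)$ that equals $1/b_1,1/b_2,\dots$ on consecutive intervals of lengths $b_1^2,b_2^2,\dots$, and is zero afterwards. Put $\Psi(q)=\int_0^q\psi$. Since $\psi$ is nonincreasing, $\|\theta_U^0\|_1\le\Psi(\|\theta_U^0\|^2)$ for every $U\subseteq B$. Hardy's inequality gives
\begin{equation}\label{hardy}
\int_0^\infty\Big(\frac{\Psi(q)}{q}\Big)^2dq\le4\int_0^\infty\psi^2=4|B|\le4K .
\end{equation}

Let $q_i=12E_i/(\varepsilon\phi n)$. Consider an early step $i+1$ that selects an index outside $B$, so that $U_i=U_{i+1}$. By \eqref{B1},
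\[
\|H_{i+1}\|^2\le2E_{i+1}+4N^2\le6E_{i+1}/\varepsilon,\qquad\text{and hence}\quad\|\theta^0_{U_i}\|^2\le q_{i+1}.
\]
Then \eqref{B3} gives $0<E_i\le2c_i\Psi(q_{i+1})$. Combining this with the first inequality in \eqref{B4},
\[
1\le8n\,\Psi(q_{i+1})^2\,\frac{E_i-E_{i+1}}{E_i^2}=\frac{96}{\varepsilon\phi}\,\Psi(q_{i+1})^2\,\frac{q_i-q_{i+1}}{q_i^2}\le\frac{96}{\varepsilon\phi}\int_{q_{i+1}}^{q_i}\Big(\frac{\Psi(q)}{q}\Big)^2dq .
\]
The intervals $(q_{i+1},q_i)$ are disjoint, so by \eqref{hardy} there are at most $384K/(\varepsilon\phi)$ such steps. At most $K$ steps select an index in $B$. Together with \eqref{late}, this gives $\varepsilon m\le386K/(\varepsilon\phi)$, contrary to \eqref{Lambda}. The run therefore takes fewer than $m$ steps, which proves (i).

\medskip\noindent\textit{The residuals.} The first bound in (ii) is contained in \eqref{B2}. By \eqref{B3} and \eqref{B1},
\[
\|H_i\|^2-N\|H_i\|\le R_i\T H_i\le c_i\sqrt{2K/(n\phi)}\,\|H_i\| .
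\]
Now $c_i\le M_i\|R_i\|$, $\tau\le M_i$ and $\|R_i\|\ge\sqrt{n/2}$. Hence, for some $C'=C'(a,\phi)$,
\[
\|R_i-W\|\le2\Delta+N+c_i\sqrt{2K/(n\phi)}\le C'\sqrt{K/n}\;M_i\|R_i\| .
\]
This completes (ii). For the final residual $R$ we have $M_i=\tau$, so
\[
\|R-W\|\le\frac{C'\Delta}{\sqrt n}\big(\|W\|+\|R-W\|\big).
\]
Since $\|W\|\le2\sqrt n$ and $C'\Delta/\sqrt n\le1/2$, we get $\|R-W\|\le4C'\Delta$, which is (iii). Taking $C_0$ to be the largest of the constants above completes the proof. \qed

\end{document}
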